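# The Limits of Function-on-Scalar Selection under the Operator-Norm Irrepresentable Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much can be achieved under the design assumptions of the adaptive function-on-scalar smoothing elastic net, AFSSEN. With $N$ observations and $I$ predictors, these require that the $I_0$ true predictors be well conditioned and that the regression of the null predictors on them have operator norm at most $\phi<1$. An example shows that the assumptions do not suffice for AFSSEN with lasso weights, however it is tuned. They do suffice for a new polynomial-time estimator, obtained by solving a zero-sum game. Given bounds on the design constants and the subgaussian noise level, it equals the oracle estimate with high probability once the squared minimum signal is of order $\log(\min(I,N))/N$. This order is optimal, and it replaces the $I_0^2\log(I)/N$ assumed for AFSSEN. For every $\phi>1$, polynomial-time recovery is impossible unless NP = RP, even on problems that best subset selection solves. For Gaussian designs that satisfy the assumptions only in the population, the estimator needs about $I_0^{3/2}$ observations up to logarithms. A low-degree lower bound gives evidence that this exponent cannot be reduced.

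## 1 Introduction

Studies that pair a functional outcome with many scalar predictors call for methods that select variables and estimate smooth coefficients at the same time. In genetic applications the irrelevant predictors may be almost collinear, so it is attractive to assume nothing about how they relate to one another. In this paper we ask what is statistically and computationally possible without such assumptions.

Barber et al. (2017) introduced the *function-on-scalar lasso*, FSL, and derived its rates under a restricted eigenvalue condition. Fan and Reimherr (2017) added adaptive weights. Mirshani and Reimherr (2019) added a separate smoothing penalty to obtain AFSSEN. The last two papers state oracle properties under only two conditions on the design: bounded eigenvalues for the true predictors, and
$$\|\hat\Sigma_{21}\hat\Sigma_{11}^{-1}\|_{op}\le\phi<1.$$
This differs from the irrepresentable condition of Zhao and Yu (2006), since a row of the matrix may have $\ell_1$ norm $\phi\sqrt{I_0}$.

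For scalar outcomes, efficient selection at squared signal $\log(I)/N$ is known under sparse eigenvalue conditions (Zhang, 2010), which do restrict the null predictors. Sparse regression with a general design is computationally hard (Natarajan, 1995; Zhang et al., 2014; Gao and Aragam, 2025). Efficient prediction is possible for some ill-conditioned designs, including those with few latent factors (Kelner et al., 2024), and for random supports (Chandrasekaran et al., 2025). Kelner et al. (2024) and Buhai et al. (2024) give evidence that efficient methods can need about $I_0^2$ observations for Gaussian designs. To our knowledge, no earlier result establishes recovery under the two AFSSEN conditions alone.

The main difficulty is that these conditions do not imply a restricted eigenvalue condition. We show that AFSSEN can therefore fail under its own assumptions. We then attain its conclusions by another route, at the optimal order of signal. Candidate models play against each other, and each pays a ridge penalty only on the predictors that its opponent leaves out. When $\phi<1$ and the signal is large enough, the true model wins every match, even against the points of a semidefinite relaxation. Three lower bounds then limit any further improvement in the signal, in $\phi$, and, for low-degree polynomials, in the sample size.

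The relaxation is that of Dong et al. (2015), with a sparsity constraint in the spirit of d'Aspremont et al. (2007). Estimation by pairwise matches appears in Lugosi and Mendelson (2019). Turning a proof of identifiability into a semidefinite program is a theme of the sum-of-squares literature (Hopkins and Li, 2018). What is new here is the opponent-dependent penalty and its analysis.

Section 2 introduces the model and the estimator, and Section 3 states the results. Section 4 covers computation and Section 5 concludes. Proofs are in the supplementary material.

## 2 Background and Methodology

Let $\mathbb H$ be a real separable Hilbert space. We write $\|\cdot\|$ for the norm on $\mathbb H$ and its powers, $|\cdot|$ for the Euclidean norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ for matrices.

**Assumption 1.** For $n=1,\dots,N$,
$$Y_n=\sum_{i=1}^I X_{ni}\beta_i^\star+\epsilon_n .$$
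The errors are i.i.d. and $C$-subgaussian, meaning that $\mathrm E\exp\langle x,\epsilon_n\rangle\le\exp(\langle x,Cx\rangle/2)$ for all $x\in\mathbb H$. The covariance operator $C$ has trace at most $\sigma^2$.

Let $\mathcal S$ be the support of $\beta^\star$, with $I_0=|\mathcal S|\ge1$ and $b_N=\min_{i\in\mathcal S}\|\beta_i^\star\|$. Subscripts 1 and 2 on blocks refer to $\mathcal S$ and $\mathcal S^c$, and $\hat\Sigma=X^\top X/N$.

**Definition 1.** A set $T$ is *$(\tau,\phi)$-admissible* for a positive semidefinite matrix $\Sigma$ if the eigenvalues of $\Sigma_{TT}$ lie in $[1/\tau,\tau]$ and $\|\Sigma_{T^cT}\Sigma_{TT}^{-1}\|_{op}\le\phi$. Here $\tau\ge1$ and $\phi>0$.

We treat two kinds of design.

**Assumption 2 (Fixed Design).** The columns of $X$ are centered with squared norm $N$, and $\mathcal S$ is $(\tau,\phi)$-admissible for $\hat\Sigma$.

**Assumption 3 (Gaussian Design).** The rows of $X$ are i.i.d. $N(0,\Sigma)$ and independent of the errors. The matrix $\Sigma$ is unknown, $\max_j\Sigma_{jj}\le2$, and $\mathcal S$ is $(\tau,\phi)$-admissible for $\Sigma$. A bound $k\ge I_0$ is known.

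With $\phi<1$, Assumption 2 consists of conditions 3 and 4 in Assumption 2 of Mirshani and Reimherr (2019). Assumption 3 is the natural version when $I\gg N$, since independent Gaussian predictors give an empirical operator norm of order $\sqrt{I/N}$. Both assumptions allow other sparse representations of $X\beta^\star$. It is admissibility that identifies $\mathcal S$.

Given a Cameron–Martin space $\mathbb K\subset\mathbb H$ and an operator $L$ on it, AFSSEN minimizes
$$\frac1{2N}\|Y-X\beta\|^2+\frac{\lambda_K}2\sum_i\|L\beta_i\|_{\mathbb K}^2+\lambda_H\sum_i\tilde w_i\|\beta_i\|. \tag{1}$$
FSL is the case $\lambda_K=0$, $\tilde w_i=1$. The theory for AFSSEN takes $\tilde w_i=1/\|\tilde\beta_i\|$, where $\tilde\beta$ is the FSL estimate. The oracle estimate $\tilde\beta_o$ minimizes (1) on the support $\mathcal S$ with $\lambda_H=0$.

We replace the selection step by a game, treating $\tau$, $\phi<1$ and $\sigma$ as known. Let $\Gamma(\beta)$ be the matrix with entries $\langle\beta_j,\beta_l\rangle$. A *strategy* $p=(a,\beta,B)$ consists of $a\in[0,1]^I$, coefficients $\beta_j\in\operatorname{span}(Y_1,\dots,Y_N)$, and a symmetric matrix $B$ such that
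$$B\succeq\Gamma(\beta),\qquad \|\beta_j\|^2\le a_jB_{jj},\qquad \operatorname{tr}B\le R:=1+2\tau\|Y\|^2/N. \tag{2}$$
Under Assumption 3 we also require a matrix $Z$ with nonnegative entries such that
$$2|B_{jl}|\le Z_{jl}+Z_{lj},\qquad \sum_lZ_{jl}\le2kB_{jj}. \tag{3}$$
A model supported on $T$ with $\|\beta\|^2\le R$ gives the *pure* strategy $(\mathbf 1_T,\beta,\Gamma(\beta))$. When $|T|\le k$, it satisfies (3) with $Z_{jl}=B_{jj}a_l$.

The cost of $p$ against $p'=(a',\beta',B')$ is
$$F(p,p')=\frac1N\|Y-X\beta\|^2+\langle\hat\Sigma,B-\Gamma(\beta)\rangle+\rho\sum_j(1-a_j')B_{jj}+\kappa\sum_ja_j ,$$
where
$$\rho=\frac{1-\phi^2}{8\tau},\qquad g=\frac{(1-\phi)^2}{16\tau},\qquad \lambda^2=\frac{32\sigma^2\log J}N,\qquad \kappa=\frac{2\lambda^2}g .$$
We take $J=\min(I,2N)$ under Assumption 2 and $J=I$ under Assumption 3, and assume $J\ge2$.

The quadratic terms in $\beta$ cancel in $F$. Thus $\Pi(p,p')=F(p,p')-F(p',p)$ is affine in each argument and antisymmetric, on a compact convex set. The minimax theorem gives $\min_p\max_{p'}\Pi(p,p')=0$. The *game estimator* has three steps.

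1. Under Assumption 2 only, discard each predictor $j$ with $P_{jj}\le1/2$, where $P$ projects $\mathbb R^I$ onto the row space of $X$.
2. Find a strategy $\hat p$ with $\max_{p'}\Pi(\hat p,p')\le\kappa/8$, and set $\hat{\mathcal S}=\{j:\hat a_j>1/2\}$.
3. Let $\hat\beta$ minimize (1) on the support $\hat{\mathcal S}$ with $\lambda_H=0$.

## 3 Theoretical Properties

We begin with an example for AFSSEN itself. We then give upper and lower bounds, first for fixed designs and then for Gaussian designs.

**Theorem 1.** Fix $\phi\in(0,1)$. Let $I_0\to\infty$, $I=5I_0+1\le N$, and $Nb_N^2\gg\log I_0$. There are problems satisfying Assumptions 1 and 2, with $\tau=1$ and Gaussian errors, such that

1. all $2I_0\times2I_0$ principal submatrices of $\hat\Sigma$ have eigenvalues bounded away from zero and infinity;
2. with probability tending to one, every FSL solution, at every positive penalty level, sets a true coefficient to zero.

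On this event AFSSEN with FSL weights misses a true predictor, for all $\lambda_H>0$ and $\lambda_K\ge0$.

In the example, all true coefficients equal $b_Nv$ for any chosen unit vector $v\in\mathbb K$. Take $b_N=1$, $I_0=\lfloor N^{1/8}\rfloor$, $\lambda_H=N^{-2/3}$ and $\lambda_K=N^{-2}$. Then Assumptions 1–3 of Mirshani and Reimherr (2019) hold, so their Theorem 1 needs an additional hypothesis. Its proof uses the FSL rate of Barber et al. (2017) without the restricted eigenvalue condition behind that rate. The game estimator needs no such hypothesis.

**Theorem 2.** Suppose Assumptions 1 and 2 hold with $\phi<1$, and
$$b_N\ge\frac{272\,\tau\sigma}{(1-\phi)^2}\sqrt{\frac{\log J}N}. \tag{4}$$
Then, with probability at least $1-\sqrt2/J$, we have $\hat{\mathcal S}=\mathcal S$ and hence $\hat\beta=\tilde\beta_o$.

As $J\to\infty$, this gives the strong oracle property in both $\mathbb H$ and $\mathbb K$, with no restriction on $\lambda_K$. Condition (4) does not involve $I_0$, and it stops depending on $I$ once $I\ge2N$. The next result shows that its order is right.

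**Theorem 3.** Let $\tau\ge1$ and $\phi\in(0,1)$.

1. Suppose $16\le I_0\le\min(I,N)/4$ and
$$b_N^2\le\frac{\sigma^2}{8N}\max\Big\{\log\min(I,N),\ \frac{\log I_0}{1-\phi}\Big\}.$$
Then every estimator misidentifies $\mathcal S$ with probability at least $1/2$ in some problem satisfying Assumptions 1 and 2.
2. Suppose Assumptions 1 and 2 hold and $b_N^2\ge96\tau\sigma^2\log(J)/\{N(1-\phi)\}$. Then least squares over all admissible sets of size $I_0$ selects $\mathcal S$ with probability at least $1-2/(J-1)$.

For fixed $\tau$ and $\phi$, Theorem 2 is therefore optimal up to a constant in this range of $I_0$. If also $\log I_0\asymp\log J$, the statistical threshold for $b_N^2$ grows exactly like $1/(1-\phi)$.

At $\phi=1$ a true predictor can be duplicated, and $\mathcal S$ is no longer identifiable. One might hope to go beyond $\phi=1$ by restricting attention to problems that are statistically easy. Computation then becomes the obstacle.

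**Theorem 4.** Fix $\tau>1$ and $\phi>1$. There is a class of problems satisfying Assumptions 1 and 2, with $\mathbb H=\mathbb R$, rational data, Rademacher errors, $I=2I_0$, $N\asymp I_0^3$ and $b_N\ge1$, such that

1. best subset selection of size $I_0$ returns $\mathcal S$ with probability at least $1-2/(I-1)$;
2. unless NP = RP, no randomized polynomial-time algorithm returns $\mathcal S$ with probability at least $2/3$ throughout the class.

For Gaussian designs, the sample size matters as well as the signal.

**Theorem 5.** There is an absolute constant $c$ with the following property. Suppose Assumptions 1 and 3 and condition (4) hold, with $\phi<1$ and $I\to\infty$.

1. The game estimator satisfies $P(\hat{\mathcal S}=\mathcal S)\to1$ if
$$N\ge c\,\tau(1-\phi)^{-2}\big(k^{3/2}\sqrt{\log I}+k\log I\big).$$
2. If the game is instead played on the convex hull of the pure strategies with $|T|\le k$, then $N\ge ck\log I$ suffices.

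The second procedure ranges over all supports of size at most $k$. Our last result suggests that the gap between the two parts is unavoidable.

**Theorem 6.** Fix $\phi\in(0,1)$, an integer $h>1+2/\phi^2$, and $\tau\ge h+1$. Let $I_0\to\infty$ through multiples of $h$, let $I\gg I_0^2$, and let $b_N>0$ be arbitrary. There are a model $\mathbb Q$ and a mixture $\mathbb P$ of models with the following properties.

1. Every model satisfies Assumptions 1 and 3, with $\mathbb H=\mathbb R$, standard normal errors, $k=I_0$, and minimum signal at least $b_N$. No model in $\mathbb P$ has the support of $\mathbb Q$.
2. For some $c_h>0$, if $I_0\le N\le c_hI_0^{3/2}/\sqrt D$, then
$$\sup_f|\mathrm E_{\mathbb P}f|\to0 .$$
The supremum is over polynomials $f(X,Y)$ of degree at most $D$ with $\mathrm E_{\mathbb Q}f=0$ and $\mathrm E_{\mathbb Q}f^2\le1$.

Any consistent selector would distinguish $\mathbb P$ from $\mathbb Q$. The failure of polynomials of superlogarithmic degree is standard evidence, though not a proof, that efficient tests fail (Kunisky et al., 2019). For such degrees, and $I$ polynomial in $I_0$, Theorems 5 and 6 match up to logarithmic factors.

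## 4 Implementation

Selection uses the outcomes only through their span, which has dimension at most $N$. In an orthonormal basis of that span, $\beta$ is a matrix with $I$ rows, and the first two constraints in (2) become
$$\begin{pmatrix}\mathrm{Id}&\beta^\top\\ \beta&B\end{pmatrix}\succeq0,\qquad \begin{pmatrix}a_j\mathrm{Id}&\beta_j\\ \beta_j^\top&B_{jj}\end{pmatrix}\succeq0 .$$
The remaining constraints are linear, with $Z$ kept as a variable when it is used.

The feasible set is bounded. It contains a ball of inverse-polynomial radius around the point with $a_j=1/2$, $\beta=0$, $B=\mathrm{Id}/(2I)$, $Z_{jj}=3/(4I)$ and $Z_{jl}=1/(8I^2)$ for $j\ne l$. The function $p\mapsto\max_{p'}\Pi(p,p')$ is convex and is evaluated by a semidefinite program. The ellipsoid method (Grötschel et al., 1988) therefore carries out step 2 in time polynomial in $N$, $I$ and the bit length of the input. Step 1 is linear algebra, and step 3 is a ridge regression.

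## 5 Conclusion

The condition $\phi<1$ is too weak for AFSSEN with lasso weights. It is nevertheless enough for a polynomial-time method to reproduce the oracle estimate at the optimal order of signal. Unless NP = RP, the constant one cannot be increased, even on statistically easy problems.

Two questions remain open. Our efficient estimator pays $(1-\phi)^{-4}$ in squared signal, while exhaustive search pays $(1-\phi)^{-1}$, and we do not know whether a loss is necessary. Also, the barrier at $I_0^{3/2}$ observations is proved only for low-degree polynomials.

## Supplementary Material

We first prove four lemmas. Under Assumption 2 we write $\Sigma=\hat\Sigma$. In both settings, put $A=\Sigma_{11}^{-1}\Sigma_{12}$ and $M=[\mathrm{Id}\ \ A]$.

**Lemma 1.** If $Q$ is an orthogonal projector on $\mathbb R^N$ of rank $r$, then
$$\mathrm E\exp\{\|Q\epsilon\|^2/(4\sigma^2)\}\le2^{r/2}.$$
In particular, $P(\|w^\top\epsilon\|^2>8\sigma^2|w|^2\log J)\le\sqrt2J^{-2}$ for each $w\in\mathbb R^N$.

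*Proof.* Let $(c_m,\psi_m)$ be the eigenpairs of $C$ with $c_m>0$. The errors have no component in $\ker C$. The vector $\xi_m=(\langle\epsilon_n,\psi_m\rangle/\sqrt{c_m})_{n\le N}$ satisfies $\mathrm Ee^{w^\top\xi_m}\le e^{|w|^2/2}$. With an independent standard normal vector $z$,
$$\mathrm Ee^{|Q\xi_m|^2/4}=\mathrm Ee^{z^\top Q\xi_m/\sqrt2}\le\mathrm Ee^{|Qz|^2/4}=2^{r/2}.$$
Now $\|Q\epsilon\|^2=\sum_mc_m|Q\xi_m|^2$ and $\sum_mc_m\le\sigma^2$. Jensen's inequality gives the first claim, and Markov's inequality gives the second. ∎

**Lemma 2.** If $\mathcal S$ is admissible with $\phi<1$, then $\Sigma\succeq M^\top M/\tau$ and
$$\frac1{4\tau}|Mu|^2\ge(\rho+2g)|u_1|^2-(\rho-2g)|u_2|^2\qquad(u\in\mathbb R^I).$$
Under Assumption 2, step 1 keeps at most $J$ predictors, including all members of every admissible set.

*Proof.* The Schur complement of $\Sigma_{11}$ is positive semidefinite, so $\Sigma\succeq M^\top\Sigma_{11}M\succeq M^\top M/\tau$. Next, $2|u_1^\top Au_2|\le\phi|u_1|^2+|Au_2|^2/\phi$. Hence
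$$|Mu|^2\ge(1-\phi)|u_1|^2-(\phi^{-1}-1)|Au_2|^2\ge(1-\phi)\big(|u_1|^2-\phi|u_2|^2\big).$$
This is the stated inequality, because $\rho+2g=(1-\phi)/(4\tau)$ and $\rho-2g=\phi(1-\phi)/(4\tau)$.

Under Assumption 2, $Xu=0$ implies $u_1=-Au_2$, so $|u_1|^2\le\phi^2|u|^2/(1+\phi^2)$. For $i\in\mathcal S$ we obtain
$$1-P_{ii}=\max\{u_i^2:Xu=0,\ |u|\le1\}<1/2 .$$
The same argument applies to any admissible set. Since $\operatorname{tr}P\le N$, at most $2N$ predictors survive. ∎

Let $\beta^\circ$ be the unpenalized least squares estimate on $\mathcal S$. Define
$$p^\circ=(\mathbf 1_{\mathcal S},\beta^\circ,\Gamma(\beta^\circ)),\qquad \zeta_j=X_{\cdot j}^\top(Y-X\beta^\circ)/N .$$
If $\hat\Sigma_{11}\succeq\mathrm{Id}/(2\tau)$, then $\|\beta^\circ\|^2\le2\tau\|Y\|^2/N$, so $p^\circ$ is a strategy. For any strategy $p$, put
$$G=B-\Gamma(\beta)+\Gamma(\beta-\beta^\circ).$$
This matrix is positive semidefinite and affine in $p$, and $G_{22}=B_{22}$. The next lemma says that $p^\circ$ wins its matches.

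**Lemma 3.** Suppose $\mathcal S$ is admissible with $\phi<1$ and $p^\circ$ is a strategy. Suppose also that $\|\zeta_j\|\le\lambda$ for $j\notin\mathcal S$ and $\|\beta_i^\circ\|\ge2\lambda/g$ for $i\in\mathcal S$. If a strategy $p$ satisfies
$$\langle\hat\Sigma,G\rangle\ge\frac1{4\tau}\langle M^\top M,G\rangle-g\operatorname{tr}G, \tag{5}$$
then
$$\Pi(p,p^\circ)\ge\frac\kappa2\Big(\sum_{i\in\mathcal S}(1-a_i)+\sum_{j\notin\mathcal S}a_j\Big).$$

*Proof.* Expand the squared error around $\beta^\circ$ and use $\zeta_i=0$ on $\mathcal S$. This gives
$$\Pi(p,p^\circ)=\langle\hat\Sigma,G\rangle+\sum_{j\notin\mathcal S}\big(\rho B_{jj}+\kappa a_j-2\langle\zeta_j,\beta_j\rangle\big)-\sum_{i\in\mathcal S}(1-a_i)\big(\rho\|\beta_i^\circ\|^2+\kappa\big).$$
Since $G\succeq0$, Lemma 2 and (5) give
$$\langle\hat\Sigma,G\rangle\ge(\rho+g)\sum_{i\in\mathcal S}G_{ii}-(\rho-g)\sum_{j\notin\mathcal S}B_{jj}.$$
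For $i\in\mathcal S$, (2) gives $2\langle\beta_i,\beta_i^\circ\rangle\le2\sqrt{a_iB_{ii}}\,\|\beta_i^\circ\|\le B_{ii}+a_i\|\beta_i^\circ\|^2$. Therefore
$$G_{ii}=B_{ii}-2\langle\beta_i,\beta_i^\circ\rangle+\|\beta_i^\circ\|^2\ge(1-a_i)\|\beta_i^\circ\|^2 .$$
For $j\notin\mathcal S$, we have $2\langle\zeta_j,\beta_j\rangle\le2\lambda\sqrt{a_jB_{jj}}\le gB_{jj}+\lambda^2a_j/g$.

After these substitutions the terms in $B_{jj}$ cancel, leaving
$$\Pi(p,p^\circ)\ge\sum_{j\notin\mathcal S}\Big(\kappa-\frac{\lambda^2}g\Big)a_j+\sum_{i\in\mathcal S}\big(g\|\beta_i^\circ\|^2-\kappa\big)(1-a_i).$$
Each coefficient is at least $\kappa/2$. ∎

The last lemma is a Hilbert-valued form of the usual analysis of exhaustive search (Wainwright, 2009). Let $P_T$ project onto the span of the columns in $T$, and put $f_T=(\mathrm{Id}-P_T)X\beta^\star$.

**Lemma 4.** Let $\mathcal T$ be a family of sets of size $I_0$, drawn from at most $J$ predictors, with $\mathcal S\in\mathcal T$. Suppose $\|f_T\|^2\ge96\sigma^2|T\setminus\mathcal S|\log J$ for all $T\in\mathcal T$. Then least squares over $\mathcal T$ selects $\mathcal S$ with probability at least $1-2/(J-1)$.

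*Proof.* Let $r=|T\setminus\mathcal S|\ge1$ and $Q=P_{\mathcal S\cup T}-P_{\mathcal S}$, which has rank at most $r$. The residual sum of squares of $T$ minus that of $\mathcal S$ is at least
$$\|f_T\|^2+2\langle f_T,\epsilon\rangle-\|Q\epsilon\|^2 .$$
Subgaussianity gives $P(\langle f_T,\epsilon\rangle\le-\|f_T\|^2/4)\le\exp\{-\|f_T\|^2/(32\sigma^2)\}\le J^{-3r}$. Lemma 1 gives $P(\|Q\epsilon\|^2\ge\|f_T\|^2/2)\le2^{r/2}J^{-12r}\le J^{-3r}$. There are at most $J^{2r}$ sets for each $r$, and $\sum_{r\ge1}2J^{-r}=2/(J-1)$. ∎

### Proof of Theorem 1

**Step 1: the design.** Decreasing $\phi$ if necessary, assume $\phi\le1/2$. Put $s=I_0$, $m=4s$, $\psi=\sqrt{1-\phi^2}$ and $\nu=\lfloor s/2\rfloor+1/2$. For large $s$, define $\alpha\in(0,1)$ by
$$\phi\nu/\sqrt s=1+\psi/\alpha ,$$
so that $\alpha\sqrt s\to2\psi/\phi$.

Choose centered orthonormal vectors $x_1,\dots,x_s,z$ in $\mathbb R^N$. Orthogonally to these, choose centered unit vectors $w_1,\dots,w_m$ forming a regular simplex with sum zero. This uses $5s\le N-1$ dimensions. After scaling by $\sqrt N$, the true columns are the $x_i$ and the null columns are
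$$x_0=\frac\phi{\sqrt s}\sum_{i=1}^sx_i+\psi z,\qquad x_j'=\alpha z+\sqrt{1-\alpha^2}\,w_j .$$
A column like $x_0$ is a familiar obstacle for the lasso (van de Geer et al., 2010). The columns $x_j'$ add the exact relation
$$\frac\phi{\sqrt s}\sum_{i=1}^sx_i=x_0-\frac\psi{\alpha m}\sum_{j=1}^mx_j' . \tag{6}$$
Here $\hat\Sigma_{11}=\mathrm{Id}$, and $\hat\Sigma_{21}$ has one nonzero row, of norm $\phi$. So Assumption 2 holds.

For $u=(u_{\mathcal S},u_0,u')$,
$$u^\top\hat\Sigma u=|u_{\mathcal S}+\phi s^{-1/2}u_0\mathbf 1|^2+(\psi u_0+\alpha\mathbf 1^\top u')^2+\frac{(1-\alpha^2)m}{m-1}\Big(|u'|^2-\frac{(\mathbf 1^\top u')^2}m\Big).$$
If $u$ has at most $2s$ nonzero entries, then $(\mathbf 1^\top u')^2\le m|u'|^2/2$. The last term is then of order $|u'|^2$, and $\alpha|\mathbf 1^\top u'|=O(|u'|)$. Bounding $u'$, $u_0$ and $u_{\mathcal S}$ in turn shows that $u^\top\hat\Sigma u\asymp|u|^2$. This proves part 1.

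**Step 2: reduction to a scalar lasso.** Let $\beta_i^\star=b_Nv$ on $\mathcal S$ and $\epsilon_n=\xi_nv$, where $\|v\|=1$ and $\xi$ is standard normal. Projecting a coefficient vector onto the span of $v$ strictly lowers the FSL objective, unless the vector already lies there. After rescaling, FSL is thus a scalar lasso with unit columns, a penalty $\mu>0$, and data $y=b\sum_ix_i+\xi$, where $b=\sqrt Nb_N$.

Let $\Omega$ be the Gram matrix of the $x_j'$. It has eigenvalue $m\alpha^2\asymp1$ on $\mathbf 1$, and its other eigenvalues tend to one. Put $e=\Omega^{-1}(x_j'^\top\xi)_{j\le m}$. Since $b^2\gg\log s$, with probability tending to one we have $\max_j|e_j|=o(b)$ and $x_i^\top y\in[0.9b,1.1b]$ for all $i\in\mathcal S$. We work on this event, which does not depend on $\mu$.

**Step 3: a contradiction.** Suppose a solution $(\gamma_{\mathcal S},\gamma_0,\gamma')$, with residual $r$, has $\gamma_i\ne0$ for all $i\in\mathcal S$. Then $x_i^\top r=\mu\operatorname{sgn}\gamma_i$ on $\mathcal S$, and every column has inner product at most $\mu$ with $r$ in absolute value. By (6), $|\sum_{\mathcal S}\operatorname{sgn}\gamma_i|\le\nu<s$, so both signs occur. Since $x_i^\top r=x_i^\top y-\gamma_i-\phi\gamma_0/\sqrt s$, it follows that
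$$\mu<0.1b,\qquad \phi\gamma_0/\sqrt s>0.9b .$$
In particular $x_0^\top r=\mu$, and $\alpha\psi\gamma_0-\mu\ge b$ for large $s$.

With the other coordinates fixed, the objective is strictly convex in $\gamma'$. The vector
$$e-\frac{\alpha\psi\gamma_0-\mu}{m\alpha^2}\,\mathbf 1$$
has negative entries and gives $x_j'^\top r=-\mu$ for all $j$. It satisfies the optimality conditions, so it equals $\gamma'$. Now (6) yields $\sum_{\mathcal S}\operatorname{sgn}\gamma_i=\nu$, which is not an integer. ∎

### Proof of Theorem 2

By Lemma 2, step 1 keeps $\mathcal S$ and at most $J$ predictors in all. The set $\mathcal S$ remains admissible for the reduced design, and (5) holds for every strategy by the same lemma. For later use, note that the rest of the proof needs only (5) and the bounds
$$\hat\Sigma_{11}\succeq\mathrm{Id}/(2\tau),\qquad \max_j|X_{\cdot j}|^2\le4N. \tag{7}$$

Each $\zeta_j$ has the form $w^\top\epsilon$ with $|w|^2\le4/N$. Each $\beta_i^\circ-\beta_i^\star$ has this form with $|w|^2\le2\tau/N$. By Lemma 1, with probability at least $1-\sqrt2/J$,
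$$\max_{j\notin\mathcal S}\|\zeta_j\|\le\lambda,\qquad \max_{i\in\mathcal S}\|\beta_i^\circ-\beta_i^\star\|\le\lambda\sqrt{\tau/2}\le\lambda/g .$$
Condition (4) gives $b_N\ge3\lambda/g$, so Lemma 3 applies. Since $\Pi(\hat p,p^\circ)\le\kappa/8$, the $\ell_1$ distance from $\hat a$ to $\mathbf 1_{\mathcal S}$ is at most $1/4$. Hence $\hat{\mathcal S}=\mathcal S$. ∎

### Proof of Theorem 3

**Part 1.** Take $\epsilon_n=\sigma\xi_nv$ and nonzero coefficients $b_Nv$, with $\xi$ and $v$ as above. Fano's inequality states that, among $m$ hypotheses with pairwise Kullback–Leibler divergence at most $d$, every test errs under one of them with probability at least $1-(d+\log2)/\log m$. We use one design for each term of the maximum. In both, all unspecified columns equal a single standardized vector orthogonal to the specified ones.

For the first term, take $\min(I,N)-2$ orthogonal standardized columns. Fix $I_0-1$ of them in the support and let the last member vary over the rest. These supports are admissible. We have $m\ge\min(I,N)/2\ge32$ and $d=Nb_N^2/\sigma^2\le(\log m)/4$.

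For the second term, take $I_0$ mutually orthogonal pairs of standardized columns, with correlation $\phi$ within each pair. Hypothesis $i$ uses the second member of pair $i$ and the first member of every other pair. These supports are $(1,\phi)$-admissible. We have $m=I_0\ge16$ and $d=2(1-\phi)Nb_N^2/\sigma^2\le(\log m)/4$.

In either case the error probability is at least $1/2$.

**Part 2.** Let $T\ne\mathcal S$ be admissible and of size $I_0$. Let $U$ and $V$ be the residuals of $X_{\mathcal S\setminus T}$ and $X_{T\setminus\mathcal S}$ after regression on $X_{\mathcal S\cap T}$.

By the partitioned regression formula, $(U^\top U)^{-1}U^\top V$ is a submatrix of $\hat\Sigma_{\mathcal S\mathcal S}^{-1}\hat\Sigma_{\mathcal S\mathcal S^c}$, so its norm is at most $\phi$. Admissibility of $T$ gives the same bound for $(V^\top V)^{-1}V^\top U$. The squared canonical correlations of $U$ and $V$ are the eigenvalues of the product of these two matrices, so they are at most $\phi^2$.

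Also $U^\top U/N\succeq\mathrm{Id}/\tau$, since this matrix is a Schur complement in $\hat\Sigma_{11}$. Therefore
$$\|f_T\|^2\ge(1-\phi^2)\|U\beta^\star_{\mathcal S\setminus T}\|^2\ge(1-\phi)Nb_N^2|T\setminus\mathcal S|/\tau .$$
By Lemma 2, all admissible sets lie among at most $J$ predictors. Lemma 4 completes the proof. ∎

### Proof of Theorem 4

We use the theorem of Valiant and Vazirani (1986) in the following form. If a randomized polynomial-time algorithm finds, with probability at least $2/3$, the satisfying assignment of every Boolean formula that has exactly one, then NP = RP.

**Step 1: a linear system.** Write such a formula as a circuit of NAND gates. For binary variables, $z=\mathrm{NAND}(x,y)$ holds exactly when $x+y+2z-w=2$ for some binary $w$, which is then unique. Write this equation for each gate, and add an equation setting the output to one. Replace the occurrences of each variable by separate copies, chained by equations $x-x'=0$. Finally, recode the variables as signs.

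The result is an integer system $\Theta\omega=t$ with a unique solution $\omega\in\{\pm1\}^n$. The absolute row sums of $\Theta$ are at most 5 and its absolute column sums are at most 4. Thus $\|\Theta\|_{op}\le\sqrt{20}$, and $\Theta$ has at most $4n$ rows. Systems of bounded size can be solved directly, so we take $n$ large.

**Step 2: a regression problem.** Fix a rational $\eta\in(0,1/20]$. Let $\theta_i$ be the columns of $\Theta$, and let $e_i$ be the standard basis of $\mathbb R^n$. Put $c_i=1-\eta^2|\theta_i|^2\ge1/2$ and $d_i=1+\eta^2|\theta_i|^2$. The vectors
$$x_{i,\pm}=(c_ie_i,\ \pm2\eta\theta_i)/d_i$$
are rational and have unit length. The vector $f=(c,2\eta t)=\sum_id_ix_{i,\omega_i}$ can be computed without knowing $\omega$.

Let $N$ be the power of two in $[n^3,2n^3)$. Let $H$ consist of as many nonconstant columns of the Sylvester Hadamard matrix of order $N$ as $f$ has coordinates, which is at most $5n$. Take the predictors $Hx_{i,\pm}$ and the outcome $Y=Hf+\epsilon$. The columns are standardized, $\mathcal S=\{(i,\omega_i):i\le n\}$, and the coefficients are $d_i\ge1$.

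Let $W$ have columns $2\eta\omega_i\theta_i/d_i$, so that $\|W\|_{op}\le9\eta$. Then
$$\hat\Sigma_{11}=\operatorname{diag}(c_i^2/d_i^2)+W^\top W,\qquad \hat\Sigma_{21}=\operatorname{diag}(c_i^2/d_i^2)-W^\top W .$$
Both matrices are within $O(\eta^2)$ of the identity, uniformly in $n$. Thus $\mathcal S$ is $(\tau,\phi)$-admissible for a small fixed $\eta$. Since $\mathcal S$ reveals $\omega$, part 2 follows.

**Step 3: best subset selection.** Let $T\ne\mathcal S$ have size $n$. If $T$ omits both members of a pair, the distance from $f$ to the span of its vectors is at least $1/2$. Otherwise $T$ corresponds to signs $\omega'\ne\omega$, and $|\Theta\omega'-t|\ge1$. The squared distance from $f$ to $\sum_i(1+u_i)d_ix_{i,\omega_i'}$ is
$$\sum_ic_i^2u_i^2+4\eta^2\Big|\Theta\omega'-t+\sum_iu_i\omega_i'\theta_i\Big|^2 .$$
The first term is at least $\eta^2$ if $|u|\ge1/10$, and the second is at least $\eta^2$ otherwise. So $\|f_T\|^2\ge N\eta^2\ge96n\log(2n)$ for large $n$. Lemma 4, with $\sigma=1$, gives part 1. ∎

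### Proof of Theorem 5

We use two standard bounds.

- An $N\times m$ standard Gaussian matrix has all singular values within $\sqrt m+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- By Bernstein's inequality, a sum of $m$ independent centered variables with bounded subexponential norms is $O(\sqrt{mt}+t)$ with probability at least $1-2e^{-t}$.

In both parts $N\ge ck\log I$. For $c$ large, the first bound and a union bound show that, with probability tending to one,
$$\Sigma_{UU}/2\preceq\hat\Sigma_{UU}\preceq2\Sigma_{UU}\qquad\text{for all }|U|\le2k. \tag{8}$$
This implies (7). It remains to verify (5) for all strategies, since the proof of Theorem 2 then applies conditionally on $X$.

**Part 1.** Write $X_2=X_1A+W$. The matrix $W$ is independent of $X_1$, and its rows are i.i.d. centered Gaussian with variances at most 2. Let $P_1$ project onto the column space of $X_1$. Let $P_2$ be a projector of rank $I_0$ that depends only on $X_1$ and satisfies $P_1P_2=0$. Using $|x+y|^2\ge|x|^2/2-|y|^2$,
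$$|Xu|^2\ge|X_1Mu+P_1Wu_2|^2+|P_2Wu_2|^2\ge\tfrac12|X_1Mu|^2+Nu_2^\top\Xi u_2 ,$$
where $\Xi=W^\top(P_2-P_1)W/N$. Together with (7), this gives
$$\langle\hat\Sigma,G\rangle\ge\frac1{4\tau}\langle M^\top M,G\rangle+\langle\Xi,B_{22}\rangle .$$

Given $X_1$, each $N\Xi_{jl}$ is a sum of $I_0$ independent terms $z_jz_l-z_j'z_l'$, where $z$ and $z'$ are independent copies of a row of $W$. The sum has only $I_0$ terms rather than $N$, which is the source of the exponent $3/2$. By Bernstein's inequality with $t=3\log I$, with probability tending to one,
$$\max_{j,l}|\Xi_{jl}|=O\Big(\frac{\sqrt{I_0\log I}+\log I}N\Big).$$
For $c$ large this is at most $g/(2k)$. By (3),
$$\sum_{j,l\notin\mathcal S}|B_{jl}|\le\sum_{j\notin\mathcal S}\sum_lZ_{jl}\le2k\operatorname{tr}B_{22}.$$
Thus $\langle\Xi,B_{22}\rangle\ge-g\operatorname{tr}G$, which proves (5).

**Part 2.** For a pure strategy with $|T|\le k$, the matrix $G$ is supported on at most $2k$ indices. Then (8) and Lemma 2 give (5). Since $G$ is affine in $p$, (5) extends to the convex hull. ∎

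### Proof of Theorem 6

As in Kelner et al. (2024) and Buhai et al. (2024), we hide a sparse linear dependence among the predictors. Here it must be chosen so that the support stays admissible.

**Part 1.** Write $I_0=hm$ and $T=\{1,\dots,I_0\}$. Under $\mathbb Q$, take $\Sigma=\mathrm{Id}$ and coefficients $\beta^0=b\mathbf 1_T$, where $b=b_N\sqrt{h-1}$.

Split $T$ into $m$ blocks of size $h$. Outside $T$, take $m$ disjoint blocks of size $q=\lfloor(I-I_0)/m\rfloor$, so that $m/q\to0$. Choose one index uniformly and independently from each block. This gives sets $U\subset T$ and $V\subset T^c$. Define the orthonormal vectors
$$u=\frac{h\mathbf 1_U-\mathbf 1_T}{\sqrt{mh(h-1)}},\qquad v=\frac{\mathbf 1_V}{\sqrt m}.$$
The corresponding model in $\mathbb P$ has covariance $\Sigma=\mathrm{Id}+\Delta$ and coefficients $\beta^\star$, where
$$\Delta=\sqrt h\,(uv^\top+vu^\top)+(h-1)vv^\top,\qquad \beta^\star=\beta^0-b\sqrt{\frac{mh}{h-1}}\Big(u-\frac v{\sqrt h}\Big).$$
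The matrix $\Sigma$ is positive semidefinite, with kernel spanned by $u-v/\sqrt h$. Its diagonal entries are at most $1+(h-1)/m\le2$ for large $m$. The vector $\beta^\star$ is zero on $U$, equals $bh/(h-1)$ on $T\setminus U$, and equals $b_N$ on $V$. So $\mathcal S=(T\setminus U)\cup V$ has size $I_0$ and differs from $T$.

Let $\bar u=\sqrt h\,u_{T\setminus U}$, a unit vector. On the span of $\bar u$ and $v$, the matrix $\Sigma_{11}$ acts as $\begin{pmatrix}1&1\\1&h\end{pmatrix}$, and elsewhere it is the identity. Since $h\ge4$, its eigenvalues lie in $(1/2,h+1)$. Moreover,
$$\Sigma_{21}=\sqrt h\,u_Uv^\top,\qquad h|u_U|^2=h-1,\qquad \Sigma_{11}^{-1}v=\frac{v-\bar u}{h-1}.$$
Hence $\|\Sigma_{21}\Sigma_{11}^{-1}\|_{op}=\sqrt{2/(h-1)}<\phi$.

**Part 2.** In every model $X\beta^\star=X\beta^0$ almost surely, so $Y=X\beta^0+\epsilon$ throughout. Averaging $f$ over $\epsilon$ preserves both expectations and increases neither its degree nor its second moment. We may therefore take $f$ to depend only on $X$. Let $H_\alpha$ be the orthonormal Hermite polynomials under $\mathbb Q$. By the Cauchy–Schwarz inequality, it suffices to show that
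$$\sum_{1\le|\alpha|\le D}(\mathrm E_{\mathbb P}H_\alpha)^2\to0. \tag{9}$$

A row $x$ satisfies $\mathrm E_\Delta e^{w^\top x-|w|^2/2}=e^{w^\top\Delta w/2}$. So $\mathrm E_\Delta H_\alpha$ vanishes for odd $|\alpha|$ and is homogeneous of degree $d$ in $\Delta$ for $|\alpha|=2d$.

Let $\Delta'$ be an independent copy of $\Delta$. For small $t>0$, the likelihood ratios of the covariances $\mathrm{Id}+\sqrt t\Delta$ and $\mathrm{Id}+\sqrt t\Delta'$ have inner product $\det(\mathrm{Id}-t\Delta\Delta')^{-N/2}$ under $\mathbb Q$, by a Gaussian integral. Apply Parseval's identity, compare powers of $t$, and average over $\Delta$ and $\Delta'$. This gives
$$\sum_{|\alpha|=2d}(\mathrm E_{\mathbb P}H_\alpha)^2=\mathrm E\,[t^d]\det(\mathrm{Id}-t\Delta\Delta')^{-N/2}, \tag{10}$$
where $[t^d]$ extracts the coefficient of $t^d$.

Put $r=u^\top u'$ and $y=v^\top v'$, which are independent. The nonzero eigenvalues of $\Delta\Delta'$ are the squares of those of
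$$\begin{pmatrix}0&\sqrt h\,y\\ \sqrt h\,r&(h-1)y\end{pmatrix}.$$
This matrix has trace $(h-1)y$ and determinant $-hry$. Its squared eigenvalues therefore have modulus at most $2h^2y(|r|+y)$. Consequently, (10) is at most
$$\binom{N+d-1}d(2h^2)^d\,\mathrm E\big[y^d(|r|+y)^d\big].$$

The variable $r$ is an average of $m$ independent centered variables in $[-1,1]$. Hoeffding's lemma thus gives $\mathrm E|r|^d\le2(d/m)^{d/2}$. The variable $my$ is binomial with parameters $m$ and $1/q$. Its factorial moments are at most $m/q$ once $m\le q$, so $\mathrm Ey^j\le(m/q)(j/m)^j$ for every $j\ge1$.

For small $c_h$, the hypothesis on $N$ forces $d\le D\le m\le N$. The binomial coefficient is then at most $(2eN/d)^d$. Combining these bounds, (10) is at most
$$\frac mq\Big(\frac{c_h'N\sqrt d}{m^{3/2}}\Big)^d ,$$
where $c_h'$ depends only on $h$. For small $c_h$ the quantity in parentheses is at most $1/2$. Summing over $d$ bounds (9) by $m/q$, which tends to zero. ∎

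**Remark.** The covariances above are singular, and lattice algorithms can exploit exact linear relations. Singularity is not essential. Replace $\Delta$ by $(1-\eta)\Delta$ for a small $\eta>0$. Admissibility and (9) persist, and
$$\mathrm E|X(\beta^\star-\beta^0)|^2=N\eta|\beta^\star-\beta^0|^2 .$$
If $\eta$ makes this tend to zero, then generating $Y$ from $\beta^0$ instead of $\beta^\star$ changes the law of the data by $o(1)$ in total variation. A consistent selector would therefore still solve a testing problem for which (9) holds.
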